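\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The best possible accuracy of $q$-values and posterior probabilities for equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior probabilities of equivalence, and the $q$-values derived from them, can be estimated by fitting a mixture of normal distributions to the effects of $m$ genes. This is a deconvolution problem, and the general theory offers only logarithmic rates. We determine the minimax error when the component means lie in an interval inside the equivalence margin, with any number of components and no lower bound on their variances. For known standard errors it is $\exp\{-(c+o(1))(\log m)^{2/3}\}$, and we find $c$ exactly. For centred components, margin $\eps$ and standard error $\sigma$, we have $c=\frac32\{\eps/(2\pi\sigma)\}^{2/3}$. For standard errors estimated under the usual moderated $t$ model, the error is a power of $m$, and the exact exponent is half a harmonic measure. In both cases maximum likelihood attains the optimal exponent, for all margins at once.
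\end{abstract}

\section{Introduction}

\subsection{Motivation for studying the accuracy of $q$-values}

Tuke, Glonek and Solomon (2012) showed that the usual equivalence $P$-value can improve as an experiment becomes noisier. They proposed ranking genes by the posterior probability that the true log ratio lies in $(-\eps,\eps)$, and averaging the complementary probabilities to estimate the $q$-value of Storey (2003). Their monotonicity theorem concerns a known prior. In an analysis the prior is estimated, and the reported $q$-values are only as reliable as that estimate. The same issue arises in several settings.
\medskip

\noindent\emph{Illustration 1: Equivalence screens}. For their stem cell data, Tuke \emph{et al.} fitted three normal components as a substitute for a $t$ prior. They reported from simulations that this gives reasonable posterior probabilities even when the true prior is quite different, but gave no error bound.
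\medskip

\noindent\emph{Illustration 2: Adaptive shrinkage}. A principal model of Stephens (2017) is a mixture of a point mass at zero and many centred normal distributions, fitted by maximum likelihood. Such scale mixtures include, in the limit, the $t$, Laplace and horseshoe priors.
\medskip

\noindent\emph{Illustration 3: Fold-change thresholds}. One often seeks genes whose effects exceed a threshold (McCarthy and Smyth, 2009). The local false discovery rate for that problem is the posterior probability of equivalence.
\bigskip

Existing theory is mostly discouraging. Over classes of priors with finitely many derivatives, normal deconvolution has logarithmic rates (Carroll and Hall, 1988; Fan, 1991). This carries over to irregular functionals of the prior and posterior (Butucea and Comte, 2009; Ignatiadis and Wager, 2022; Xie, 2026). For densities analytic in a strip, such as the $t$ density, the rate is $\exp(-c\sqrt{\log m})$ (Butucea and Tsybakov, 2008). Sun and McLain (2012) and Gang and Banerjee (2023) prove asymptotic validity of deconvolution tests for composite hypotheses. The closest work is that of Kim and Sen (2026), who obtain optimal polynomial rates for the posterior when every component variance exceeds a positive constant. Without such a bound, for example for a Laplace prior, their guarantees are logarithmic. The scale mixtures of Illustration 2 have no such bound, and the largest component fitted in Illustration 1 has variance about $5\times10^{-12}$.

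We show that no lower bound on the variances is needed to do much better than a logarithmic rate, and we find how much better. The proofs reduce the problem to one of analytic continuation. Complex analysis has been used in a related spirit for population recovery by Polyanskiy, Suresh and Wu (2017), and for extrapolating completely monotone functions by Brown and Grabovsky (2024).

Section 2 sets out the models and the estimator, and Section 3 states the results. Section 4 relates them to the stem cell study, and Section 5 concludes. The proofs are in three appendices.

\section{Posterior probabilities, $q$-values and their estimates}

\subsection{The probability model}

Fix $0\le b<\eps$. Let $\G$ be the class of priors
\begin{equation}\label{mix}
G=\int N(\mu,\tau^2)\,dH(\mu,\tau),
\end{equation}
where $H$ is a probability measure on $[-b,b]\times[0,\infty)$ and $N(\mu,0)$ is a point mass. For $b=0$ these are all the scale mixtures of normals. For $b>0$ they may be skewed or multimodal, and they include every distribution on $[-b,b]$. The condition $b<\eps$ is necessary: no test can reliably separate a point mass at $\eps$ from one sufficiently close below it. Fix any $r,B>0$, and let $\G_r$ be the subclass with $\int\tau^r\,dH\le B$.

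The effects $\theta_1,\dots,\theta_m$ are drawn from $G$, the genes are independent, and
\[
Y_i\mid\theta_i,\sigma_i\sim N(\theta_i,\sigma_i^2).
\]
We consider two models for the standard errors.
\medskip

\noindent\emph{Model 1: Known standard errors}. The $\sigma_i$ form a known bounded sequence with $\sigma_i\ge\sigma>0$. For each $\sigma'>\sigma$, the proportion of genes with $\sigma_i\le\sigma'$ has positive lower limit.
\medskip

\noindent\emph{Model 2: Estimated standard errors}. Following Smyth (2004), let $\sigma_i^2\sim d_0s_0^2/\chi^2_{d_0}$, independently of $\theta_i$, with $d_0,s_0>0$ known. We observe $Y_i$ and $S_i^2$, where given $\sigma_i$ we have $S_i^2\sim\sigma_i^2\chi^2_d/d$, independently of $(\theta_i,Y_i)$. Here $d\ge1$, so two replicates are allowed. Put
\[
a=s_0\sqrt{d_0},\qquad a_i^2=a^2+dS_i^2,\qquad n=d_0+d .
\]
Given $S_i$, we have $\sigma_i^2\sim a_i^2/\chi_n^2$. Hence $Y_i-\theta_i$ has a $t$ density proportional to $(1+x^2/a_i^2)^{-(n+1)/2}$. Its characteristic function is a constant multiple of $(a_it)^{n/2}K_{n/2}(a_it)$, and so is of exact order
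\begin{equation}\label{tcf}
(1+a_it)^{(n-1)/2}e^{-a_it},\qquad t>0 .
\end{equation}

In either model, let $g_i$ be the density of $Y_i-\theta_i$ and $f_i=G*g_i$ that of $Y_i$, both conditional on $S_i$ in Model 2. The posterior probability of equivalence is
\[
p_i=\frac1{f_i(Y_i)}\int_{-\eps}^{\eps}g_i(Y_i-\theta)\,dG(\theta).
\]
For a list $I$ of genes, the posterior mean of the false discovery proportion is
\[
q(I)=\frac1{\#I}\sum_{i\in I}(1-p_i).
\]
For the list of genes above a cutoff, this is the $q$-value formula of Tuke \emph{et al.} (2012).

\subsection{The estimator and its error}

Choose any number of components $J$ with $(\log m)^5\le J\le\infty$. Among members of $\G$ with at most $J$ components, let $\hat G$ be one whose marginal likelihood is at least half the supremum. The choice $J=\infty$ means no restriction, and gives a convex optimisation problem. Write $\hat f_i$, $\hat p_i$ and $\hat q$ for the quantities computed from $\hat G$. The fit does not involve $\eps$, $r$ or $B$.

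For arbitrary estimates $\tilde p_1,\dots,\tilde p_m$ based on all the data, define
\[
R_m(\tilde p)=\sup_{G\in\G_r}E\left[\frac1m\sum_{i=1}^m|\tilde p_i-p_i|\right],
\qquad R_m^*=\inf_{\tilde p}R_m(\tilde p).
\]

\section{The best possible accuracy}

\subsection{Two harmonic functions}

Both answers depend on the same region of the complex plane,
\[
D_b=\{z:\Im z>0\}\cup\{z:\Im z+|\Re z|>b\}.
\]
Its boundary is the segment $[-b,b]$ together with two rays running outwards and downwards from $\pm b$ at $45^\circ$. The points $\pm\eps$ are interior to $D_b$.

Let $\Psi_b$ be the conformal map of $D_b$ onto $\{\Re w>0\}$ whose inverse is the Schwarz--Christoffel integral
\begin{equation}\label{SC}
z=\frac{3i}2\int_0^w(u^2+\beta^2)^{1/4}\,du,
\quad\text{where}\quad
b=\frac32\beta^{3/2}\int_0^1(1-u^2)^{1/4}\,du .
\end{equation}
Put $M_1=\Re\Psi_b$. In particular $\Psi_0(z)=(-iz)^{2/3}$, so $M_1(\eps)=\eps^{2/3}/2$ when $b=0$.

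Let $M_2$ be the bounded harmonic function on $\Omega=D_b\cap\{\Im z<a\}$ equal to $1$ on the line $\Im z=a$ and to $0$ on $\partial D_b$. Set $M_2=1$ above that line. Thus $M_2(\eps)$ is the probability that planar Brownian motion from $\eps$ reaches height $a$ before leaving $D_b$. Since $\Omega$ contains the wedge $\{\Im z<a,\ \Im z+\Re z>b\}$, the maximum principle gives
\begin{equation}\label{wedge}
1-\frac4\pi\arctan\frac{a}{a+\eps-b}\le M_2(\eps)<1 .
\end{equation}

\subsection{The minimax errors}

\begin{theorem}
In Model 1, as $m\to\infty$, both $R_m^*$ and $R_m(\hat p)$ are of the form
\[
\exp\left[-\{3M_1(\eps)+o(1)\}\left(\frac{\log m}{2\pi\sigma}\right)^{2/3}\right].
\]
\end{theorem}

\begin{theorem}
In Model 2, as $m\to\infty$, both $R_m^*$ and $R_m(\hat p)$ are of the form
\[
m^{-M_2(\eps)/2+o(1)} .
\]
\end{theorem}

The upper bounds are proved in Appendices 1 and 2, and the lower bounds in Appendix 3. The lower bounds hold already for estimating the single number $\bar p=m^{-1}\sum_ip_i$.

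The error in Theorem 1 is eventually smaller than every negative power of $\log m$, and larger than every negative power of $m$. The faster rate in Theorem 2 is no paradox, because the models are not nested. In Model 2 the true variances have no positive lower bound, and the rare precise measurements are very informative about $G$.

\begin{corollary}
Fix $0<\rho\le1$. Theorems 1 and 2 also hold for estimating $q$-values, with $\hat q$ in place of $\hat p$ and with loss
\[
\max_{\#I\ge\rho m}|\tilde q(I)-q(I)|.
\]
Suppose a rule reports either no genes or a list $I$ with $\#I\ge\rho m$ and $\hat q(I)\le\alpha$. Then its false discovery rate under any $G\in\G_r$ is at most $\alpha+R_m(\hat p)/\rho$.
\end{corollary}

\begin{proof}
For all such lists, $|\hat q(I)-q(I)|\le(\rho m)^{-1}\sum_i|\hat p_i-p_i|$. The false discovery rate is $E[q(I)]$, with $q(\emptyset)=0$. This proves the upper bounds. The lower bounds follow because the list of all genes has $q$-value $1-\bar p$.
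\end{proof}

\section{Implications for the mouse stem cell study}

Tuke \emph{et al.} (2012) used $\eps=1$ and obtained component means $-0.091$, $-0.018$ and $0.008$. Their fitted prior therefore lies in $\G$ with $b=0.1$, as does the $t$ prior it was meant to approximate. Numerically, \eqref{SC} gives $M_1(1)\approx0.45$ for this $b$, compared with $0.5$ for $b=0$. Allowing the means this much freedom costs about a tenth of the exponent. Theorem 1 shows that their method has the best possible exponent once the means are constrained and the number of components is allowed to grow.

They also reported a largest $q$-value of $0.003069$. This is an estimate of $1-\bar p$, the quantity to which the lower bounds apply directly.

Their standard errors came from two arrays, which is the situation of Model 2. For illustration, take $d_0=4$ and $s_0=0.1$, so that $a=0.2$. Then \eqref{wedge} gives $M_2(1)>0.77$, and the error is $O(m^{-0.38})$. As $a/(\eps-b)$ tends to zero, the exponent tends to the parametric value $1/2$.

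\section{Conclusion}

Normal mixture priors allow posterior probabilities and $q$-values for equivalence to be estimated far more accurately than their smoothness suggests. The prior may have atoms and heavy tails. What matters is that its density continues analytically into a sector around each end of the equivalence interval.

The results identify exponents, and do not supply error bars for a particular $m$. They assume that effects are independent of standard errors. Theorem 2 also relies on the inverse chi-squared law, including its lower tail, with known hyperparameters.

\section{Bibliography}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. \emph{SIAM J. Math. Anal.} 56.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15, 69--98.

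Butucea, C. and Tsybakov, A.B. (2008). Sharp optimality in density deconvolution with dominating bias. \emph{Theory Probab. Appl.} 52. arXiv:math/0409471.

Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1184--1186.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

Gang, B. and Banerjee, T. (2023). Large-scale multiple testing of composite null hypotheses under heteroskedasticity. arXiv:2306.07362.

Ghosal, S. and van der Vaart, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.

Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. \emph{Z. Wahrsch. Verw. Gebiete} 47, 13--17.

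Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

McCarthy, D.J. and Smyth, G.K. (2009). Testing significance relative to a fold-change threshold is a TREAT. \emph{Bioinformatics} 25, 765--771.

Polyanskiy, Y., Suresh, A.T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. Conference on Learning Theory}.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Smyth, G.K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. \emph{Stat. Appl. Genet. Mol. Biol.} 3, Article 3.

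Stephens, M. (2017). False discovery rates: a new deal. \emph{Biostatistics} 18, 275--294.

Storey, J.D. (2003). The positive false discovery rate: a Bayesian interpretation and the $q$-value. \emph{Ann. Statist.} 31, 2013--2035.

Sun, W. and McLain, A.C. (2012). Multiple testing of composite null hypotheses in heteroscedastic models. \emph{J. Amer. Statist. Assoc.} 107, 673--687.

Temme, N.M. (1994). Steepest descent paths for integrals defining the modified Bessel functions of imaginary order. \emph{Methods Appl. Anal.} 1, 14--24.

Tuke, J., Glonek, G.F.V. and Solomon, P.J. (2012). $P$-values, $q$-values and posterior probabilities for equivalence in genomics studies. arXiv:1202.0048.

Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} 19, 1297--1318.
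\par}

\section*{Appendix 1: The fitted marginal densities}

Throughout, $c$ and the constants implied by $\lesssim$ are positive and depend only on fixed parameters. The first lemma adapts the moment matching and likelihood arguments of Ghosal and van der Vaart (2001) and Zhang (2009); see Han \emph{et al.} (2026) for related bounds on scale mixtures. For $G'\in\G$ with marginal densities $f_i'$, put
\[
h_i^2(G')=\int\left(\sqrt{f_i'}-\sqrt{f_i}\right)^2,\qquad
Z(G')=\sum_i\min\left\{1,\left|\frac{f_i'(Y_i)}{f_i(Y_i)}-1\right|\right\}.
\]

\begin{lemma}
In both models, with probability $1-O(1/m)$ uniformly over $G\in\G_r$,
\[
\sum_ih_i^2(\hat G)\le(\log m)^6
\quad\text{and}\quad Z(\hat G)\le4\sqrt m(\log m)^3 .
\]
\end{lemma}

\begin{proof}
Some positive moment of $|Y_i|$ is uniformly bounded. We may therefore choose $T$, a fixed power of $m$, with $P(\max_i|Y_i|>T)\le1/m$. Put $\eta=1/(2Tm^2)$ and $s=1/\log m$. Call two priors \emph{close} if their marginal densities differ by at most $\eta$, for every gene and every $y$.

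Consider the $N(\mu,v)$ density, where $v=\tau^2+s^2$. It is at most $\eta/8$ if $v>64/\eta^2$. Divide the remaining range of $(\mu,v)$ into $O(\log^2m)$ cells, each within some $[\mu_0,\mu_0+s]\times[v_0,1.1v_0]$ with $v_0\ge s^2$. On the complex bidisc $|\mu-\mu_0|\le2s$, $|v-v_0|\le0.2v_0$, the density is analytic and $O(1/s)$, uniformly in real $y$. A Taylor polynomial of degree $O(\log m)$ in each variable thus approximates it on the cell to within $\eta/8$.

It follows that the density of $G'*N(0,s^2)$ is within $\eta/8$ of a combination of $O(\log^4m)$ fixed functions of size $O(1/s)$. The coefficients are integrals of normalised monomials against the mixing measure, and lie in $[-1,1]$. Further convolution does not increase a supremum distance. Values $\sigma_i<s$ do not occur in Model 1 for large $m$. In Model 2 they contribute at most $E[\sigma_i^{-1}1\{\sigma_i<s\}\mid S_i]\lesssim e^{-c\log^2m}$ to any marginal density. For large $m$ we obtain two facts.
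\begin{enumerate}
\item By discretising the coefficients, every subset of $\G$ contains a net of size $\exp\{O(\log^5m)\}$, with each member of the subset close to a member of the net.
\item By Carath\'eodory's theorem, $G$ is close to a mixture with $O(\log^4m)$ components.
\end{enumerate}

By Markov's inequality, outside an event of probability $3/m$ we have $\max_i|Y_i|\le T$ and $\sum_i\eta/f_i(Y_i)\le1/2$. The mixture in (2) then has likelihood ratio at least $1/2$ against $G$, so $\hat G$ has likelihood ratio at least $1/4$.

Condition on the $S_i$ in Model 2. If $\sum_ih_i^2(G')>\log^6m$, Markov's inequality for the square root gives
\begin{align*}
P\left(\prod_i\frac{f_i'(Y_i)+\eta}{f_i(Y_i)}1\{|Y_i|\le T\}\ge\frac14\right)
&\le2\prod_i\left(1-\frac{h_i^2(G')}2+\sqrt{2T\eta}\right)\\
&\le2e^{1-(\log^6m)/2}.
\end{align*}
A union bound over a net of these priors proves the first assertion.

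For each remaining $G'$, we have $E[Z(G')]\le2\sum_ih_i(G')\le2\sqrt m\log^3m$. By Hoeffding's inequality, $Z(G')>3\sqrt m\log^3m$ has probability at most $e^{-2\log^6m}$. Take a union bound over a net of these priors. Passing to a close prior changes $Z$ by at most $1/2$, and the second assertion follows.
\end{proof}

\section*{Appendix 2: Upper bounds}

We use the maximum principle for subharmonic functions bounded above, which allows finitely many exceptional boundary points. We also use its consequence, the two-constants theorem: if $F$ is analytic with $|F|\le1$ in a domain, and $|F|\le\delta$ on part of the boundary, then $|F(z)|\le\delta^{\varpi(z)}$, where $\varpi$ is the harmonic measure of that part (Ransford, 1995).

For small $\delta>0$, put $L=\log(1/\delta)$ and define
\[
\begin{array}{llll}
\text{Model 1:}& Q(t)=\sigma^2t^2/2,&\Lambda=3\{L/(\pi\sigma)\}^{2/3},&M=M_1;\\[2pt]
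\text{Model 2:}& Q(t)=at,&\Lambda=L,&M=M_2.
\end{array}
\]
Equation \eqref{SC} gives $-iz=w^{3/2}+O(1)$, so
\begin{equation}\label{inf}
\Psi_b(z)-\Psi_0(z)\to0\quad\text{as }z\to\infty\text{ in }D_b .
\end{equation}

Let $\nu$ have the form \eqref{mix}, with $H$ a real signed measure of total variation at most $2$. Put
\[
A(t)=\int e^{-it\theta}\,d\nu(\theta),\qquad
C(z)=\int_0^\infty e^{izt}A(t)\,dt=\int\frac{i\,d\nu(\theta)}{z-\theta}\quad(\Im z>0).
\]
Since $A(t)=\int e^{-i\mu t-\tau^2t^2/2}dH$, the function $A$ is continuous on the sector $\Sigma=\{|\arg t|\le\pi/4\}$, analytic inside it, and bounded by $2e^{b|\Im t|}$. Rotating the path of integration to $\arg t=\pm\pi/4$ continues $C$ to the half-planes $\Im z\pm\Re z>b$. Thus $C$ is analytic on $D_b$, and
\begin{equation}\label{crude}
|C(z+i\eta)|\le3/\eta,\qquad z\in D_b,\ \eta>0 .
\end{equation}

\begin{lemma}
Suppose that $|A(t)|\le\delta e^{Q(t)}$ for all $t>0$. Then, as $\delta\to0$,
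\[
|C(z)|\le\exp[-\Lambda\{M(z)-o(1)\}],
\]
uniformly over such $\nu$ and over $z$ in compact subsets of $D_b$.
\end{lemma}

\begin{proof}
By continuity of $M$, it suffices to treat $\tilde C(z)=C(z+i/\Lambda)/(3\Lambda)$. By \eqref{crude}, $|\tilde C|\le1$ on $D_b$.

In Model 2, for $\Im z\ge a$,
\[
|C(z)|\le\int_0^\infty\min(\delta,2e^{-at})\,dt\lesssim L\delta .
\]
The two-constants theorem on $\Omega$ gives the result.

In Model 1, rescale so that $\sigma=1$; the product $\Lambda M$ is unchanged. Put $\omega=2L/\pi$, so that $\Lambda=\frac32(2\omega^2)^{1/3}$. The function $F(x)=\frac12e^{-bt}A(t)$, where $x=t^2/2$, is analytic and bounded by $1$ on $\Re x>0$. For $x>0$ it satisfies $|F(x)|\le e^{x-\pi\omega/2}$. Consider the bounded analytic function
\[
F(\omega/\sin\phi)\exp[\omega\{\phi-\tan(\phi/2)\}],\qquad0<\Re\phi<\pi/2 .
\]
On $\Re\phi=0$ the exponential has modulus $1$. On $\phi=\pi/2+iy$ it has modulus $e^{\pi\omega/2-x}$, where $x=\omega/\cosh y=\omega/\sin\phi$. The function is therefore bounded by $1$ throughout the strip.

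Differentiation shows that $\phi-\tan(\phi/2)\ge\frac12\sin\phi$ on $[0,\pi/2]$. Hence $|F(x)|\le e^{-\omega^2/(2x)}$ for $x\ge\omega$. For $x\le\omega$ the hypothesis gives $|F(x)|\le e^{-\omega/2}$. Together,
\[
|A(t)|\le2e^{bt}\left(e^{-\omega/2}+e^{-\omega^2/t^2}\right),\qquad t>0 .
\]
Since $\min_{t>0}(yt+\omega^2/t^2)=\Lambda y^{2/3}$, integration yields
\begin{equation}\label{axis}
|C(iy)|\le2e^{-\omega/2}+2\exp\{-\Lambda(y-b-1)^{2/3}\},\qquad y\ge b+1 .
\end{equation}

Fix $0<\kappa<1$. By \eqref{inf}, there is $w_0>0$ such that $\Psi_b(iy)\ge w_0$ implies $y\ge b+1$ and $(y-b-1)^{2/3}\ge\kappa\Psi_b(iy)$. The function
\[
u(w)=\Lambda^{-1}\log|\tilde C(\Psi_b^{-1}(w))|+\kappa\Re w
\]
is subharmonic and at most $\Re w$ on the right half-plane. For any fixed $X$, \eqref{axis} and $\omega/\Lambda\to\infty$ show that $u\le0$ on $[w_0,w_0\cosh X]$ once $\delta$ is small.

Substitute $w=w_0\cosh\zeta$ on the rectangle $|\Re\zeta|<X$, $0<\Im\zeta<\pi/2$. The boundary values of $u$ are at most $0$ on the horizontal sides and at most $w_0\cosh X$ on the vertical sides. The vertical sides have harmonic measure $O(e^{-2X})$ at points with bounded $\Re\zeta$. Thus $u\le O(e^{-X})$ on each compact subset of the half-plane. Let $X\to\infty$ and then $\kappa\to1$.
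\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems 1 and 2]
Let $\nu=\hat G-G$ and fix $0<\kappa<1$. At least $cm$ genes have $\sigma_i^2\le\sigma^2/\kappa$ in Model 1. In Model 2, except with exponentially small probability, at least $cm$ genes have $a_i\le a/\kappa$. On the event of Lemma 1, one of these genes has $h_i(\hat G)\lesssim m^{-1/2}\log^3m$. The Fourier transform of $\hat f_i-f_i$ is bounded by $2h_i(\hat G)$. Using \eqref{tcf} in Model 2, we get
\[
|A(t)|\lesssim m^{-1/2}(\log m)^3e^{Q(t)/\kappa}.
\]
Taking a weighted geometric mean with $|A|\le2$ shows that Lemma 2 applies with a non-random $\delta=m^{-\kappa/2+o(1)}$.

Let $\gamma$ be the polygonal path through $-\eps$, $-\eps+iy_0$, $\eps+iy_0$ and $\eps$. The function $M$ is even in $\Re z$ and non-decreasing in $\Im z$. For $M_1$, the vertical derivative is $\frac23\Re(\Psi_b^2+\beta^2)^{-1/4}>0$. For $M_2$, compare $M_2(z)$ on $\Omega$ with the superharmonic function $M_2(z+iy)$, $y>0$. Hence $M\ge M(\eps)$ on $\gamma$ if we choose $y_0$ large in Model 1, or just below $a$ in Model 2. Lemma 2 gives
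\[
\sup_\gamma|C|\le\Delta:=\exp[-\Lambda\{M(\eps)-o(1)\}].
\]

The function $z\mapsto g_i(y-z)$ is analytic for $|\Im z|\le y_0$ and real on the real axis. Cauchy's formula on the rectangle formed by $\gamma$ and its reflection therefore gives
\begin{equation}\label{cauchy}
\int_{-\eps}^\eps g_i(y-\theta)\,d\nu(\theta)=\frac1\pi\Re\int_\gamma g_i(y-z)C(z)\,dz .
\end{equation}
Fubini's theorem applies because $|\nu|$ has a bounded density near $\pm\eps$.

Let $W_i(y)=\sup_{z\in\gamma}|g_i(y-z)|$. In both models $|g_i(y-z)|\lesssim g_i(y-\Re z)$ on $\gamma$. Thus $\int W_i\lesssim1+2\eps g_i(0)\lesssim1$. Using \eqref{cauchy} and $0\le p_i,\hat p_i\le1$, we obtain
\[
\sum_i|\hat p_i-p_i|\lesssim\Delta\sum_i\frac{W_i(Y_i)}{f_i(Y_i)}+Z(\hat G).
\]
Each ratio has expectation $O(1)$. Hence $R_m(\hat p)\lesssim\Delta+m^{-1/2}\log^3m$. The first term dominates; in Model 2 this is because $M_2(\eps)<1$. Let $\kappa\to1$.
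\end{proof}

\section*{Appendix 3: Lower bounds}

We first construct an analytic function that shows Lemma 2 to be sharp, and then convert it into two priors.

Call $C$ \emph{symmetric} if $C(-\bar z)=\overline{C(z)}$. Call a family of functions indexed by $\delta$ \emph{faint} if $C(z)=\int_0^\infty e^{izt}A(t)\,dt$ for $\Im z>0$, where $A$ is real, has at most polynomial growth, and satisfies
\[
|A(t)|\le\delta^{1-o(1)}(1+t)^{O(1)}e^{Q(t)},\qquad t>0 .
\]
Faint functions are symmetric. Faintness is preserved by three operations:
\begin{enumerate}
\item replacing $C(z)$ by $C(sz+iy)$, where $s\ge1$ and $y\ge0$;
\item replacing $C$ by $-iC'$;
\item multiplying by a symmetric function that is analytic and bounded by $\delta^{-o(1)}(1+|z|)^{-2}$ on $\Im z>0$.
\end{enumerate}
Indeed, the first two replace $A(t)$ by $s^{-1}e^{-yt/s}A(t/s)$ and $tA(t)$. The third replaces it by $\int_0^tA(t-u)v(u)\,du$, where $v$ is real and $|v|\le\delta^{-o(1)}$. The bound persists because $Q$ is increasing.

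\begin{lemma}
Fix $z_0=\eps+i\eta$, with $\eta>0$, and $\eta<a$ in Model 2. There is a faint family $C_1$, analytic on $D_b$, with
\[
\sup_{D_b}|C_1|\le e^{o(\Lambda)}
\quad\text{and}\quad|C_1(z_0)|\ge\exp[-\Lambda\{M(z_0)+o(1)\}].
\]
\end{lemma}

\begin{proof}
\emph{Model 2}. Let $\Psi$ be the symmetric analytic function on $\Omega$ with real part $M_2$. Put
\[
\Phi(z)=\frac{e^{-L\Psi(z)}}{(1-iz)^2},\qquad
A(t)=\frac1{2\pi}\int_{\Im z=y}e^{-izt}\Phi(z)\,dz .
\]
The integral is real and does not depend on $y\in(0,a)$. Letting $y$ tend to $0$ and to $a$ gives $|A(t)|\lesssim\min(1,\delta e^{at})$ for all real $t$. So $C_1(z)=\int_0^\infty e^{izt}A(t)\,dt$ is faint, and is $O(1)$ for $\Im z\ge a/2$. By Fourier inversion,
\[
C_1(z)=\Phi(z)-\int_{-\infty}^0e^{izt}A(t)\,dt,\qquad0<\Im z<a .
\]
The last integral is analytic and $O\{\delta/(a-\Im z)\}$ throughout $\Im z<a$. This continues $C_1$ to $D_b$ and proves both bounds, since $M_2(z_0)<1$.
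\medskip

\noindent\emph{Model 1}. Take $\sigma=1$ and $\omega=2L/\pi$ as before. Using the Bessel function $K_{i\omega}(x)=\frac12\int_{\mathbb R}e^{-x\cosh\zeta+i\omega\zeta}\,d\zeta$, define
\[
A_0(t)=e^{t^2/2}K_{i\omega}(1+t^2/2)
=\int_0^\infty e^{-(\cosh\zeta-1)t^2/2}\,e^{-\cosh\zeta}\cos(\omega\zeta)\,d\zeta .
\]
This is the Fourier transform of a signed mixture of centred normals, whose mixing measure has total variation less than $1$. Let $C_0$ be the corresponding function on $D_0$. Moving the contour to $\Im\zeta=\pi/2-1/\omega$ gives
\begin{equation}\label{A0}
|A_0(t)|\le e^{1+t^2/2}\,\delta K_0(\sin(1/\omega))\lesssim\delta(\log\omega)e^{t^2/2}.
\end{equation}
Thus $C_0$ is faint. By Lemma 2 with $b=0$, the function $\Gamma=C_0e^{\Lambda\Psi_0}$ satisfies $\log|\Gamma|\le o(\Lambda)$ on compact subsets of $D_0$.

We next bound $\Gamma(i)$ from below. For $x>\omega$, use the path $\zeta=\xi+i\vartheta$ with $\sin\vartheta=\omega\xi/(x\sinh\xi)$ and $0<\vartheta<\pi/2$ (Temme, 1994). The exponent is real on this path, and $\vartheta$ is even in $\xi$. Hence
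\[
K_{i\omega}(x)=\int_0^\infty\exp(-x\cosh\xi\cos\vartheta-\omega\vartheta)\,d\xi>0 .
\]
Put $\phi=\arcsin(\omega/x)$. Then $\vartheta\le\phi$, and $x\cos\vartheta+\omega\vartheta$ increases on $[0,\phi]$. Restricting the integral to $\xi\le1/x$ gives
\[
e^xK_{i\omega}(x)\ge(ex)^{-1}\exp[-\omega\{\phi-\tan(\phi/2)\}].
\]
Let $x=1+t^2/2$. If $|t-(2\omega^2)^{1/3}|\le1$, then $\omega\{\phi-\tan(\phi/2)\}\sim\omega^2/t^2$, so $e^{-t}A_0(t)\ge e^{-\Lambda-o(\Lambda)}$. Negative values of $A_0$ occur only when $x\le\omega$, where \eqref{A0} gives $|A_0|\lesssim e^{-\omega/2}$. Therefore $C_0(i)\ge e^{-\Lambda-o(\Lambda)}$, that is, $\log|\Gamma(i)|\ge-o(\Lambda)$.

It follows that the maximum of $\log|\Gamma|$ on any fixed closed disc in $D_0$ is at least $-o(\Lambda)$. Otherwise the two-constants theorem would force $\log|\Gamma(i)|\le-c\Lambda$ along a subsequence. Using slowly shrinking discs, choose $z_\delta\to z_0+i$ with $\Re z_\delta\ge\eps$ and $\log|\Gamma(z_\delta)|\ge-o(\Lambda)$. Write $z_\delta=sz_0+iy$ with $s,y$ real, so that $s\ge1$ and $s,y\to1$. Define
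\[
C_1(z)=C_0(sz+iy)\,\frac{\exp[\Lambda\{\Psi_0(z+i)-\Psi_b(z)\}]}{(1-iz)^2}.
\]
The lower bound at $z_0$ follows from the choice of $z_\delta$. By \eqref{inf}, the difference in braces is bounded on $D_b$ and tends to zero at infinity. As $\Lambda=o(L)$, operations (1) and (3) show that $C_1$ is faint.

On a bounded part of $D_b$, the points $sz+iy$ stay in a compact subset of $D_0$ and tend uniformly to $z+i$. There $|C_1|\le e^{o(\Lambda)}$, by the upper bound on $\Gamma$ and $\Re\Psi_b>0$. Outside a sufficiently large bounded part, the difference in braces is arbitrarily small, while $C_0(sz+iy)=O(1)$ by \eqref{crude}. Hence $\sup_{D_b}|C_1|\le e^{o(\Lambda)}$.
\end{proof}

\begin{lemma}
Fix $\eta>0$ and an integer $k\ge r+8$. Let $C$ be symmetric and analytic near the closure of $D_b-i\eta$, with $|C(z)|\le(1+|z|)^{-k}$ on that closure. Put $A(t)=(2\pi)^{-1}\int_{\mathbb R}e^{-izt}C(z)\,dz$. Then
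\begin{equation}\label{der}
|A^{(l)}(t)|\lesssim\min(1,t^{k-2-l})e^{-\eta t},\qquad t>0,\quad0\le l\le k-2 .
\end{equation}
Moreover, $A(|t|)$ is the Fourier transform of a signed mixture \eqref{mix}, where $H$ has total mass zero and $\int(1+\tau^r)\,d|H|\lesssim1$.
\end{lemma}

\begin{proof}
For $t>0$, move the contour to $\partial D_b-i\eta$. On this contour,
\[
|e^{-izt}|\le e^{b|\Im t|-\eta\Re t}\qquad\text{for all }t\in\Sigma.
\]
So $A$ extends to $\Sigma$, and it and its first $k-2$ derivatives obey the same bound up to a constant. They all vanish at $0$, as we see by closing the contour upwards. Taylor's theorem gives $|A^{(l)}(t)|\lesssim|t|^{k-2-l}$ near $0$ in $\Sigma$. This proves \eqref{der}.

Put $F(x)=A(t)/\cos(bt)$, with $x=t^2/2$. On the edges of $\Sigma$ we have $|\cos(bt)|\ge ce^{b|\Im t|}$. Let $j=\lfloor r/2\rfloor+2$, so that $k-2>2j$. Since $d/dx=t^{-1}d/dt$, the function $\xi\mapsto F(i\xi)$ has $j$ continuous derivatives, and it and these derivatives are $O(e^{-c\sqrt{|\xi|}})$. Therefore
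\[
u_1(v)=\frac1{2\pi}\int_{\mathbb R}F(i\xi)e^{i\xi v}\,d\xi
\]
is $O\{(1+v)^{-j}\}$ for $v\ge0$. It is real by symmetry.

If $b>0$, the possible poles of $F$ are $x_l=t_l^2/2$, where $t_l=(l+\frac12)\pi/b$ and $l\ge0$. The residues are $(-1)^{l+1}t_lA(t_l)/b$. On the arcs $|t|=l\pi/b$ in $\Sigma$, the same lower bound on the cosine holds, so $F$ is exponentially small there. Cauchy's formula on the right half-plane gives
\[
F(x)=\int_0^\infty e^{-xv}u_1(v)\,dv+\sum_{l\ge0}\frac{(-1)^{l+1}t_lA(t_l)}{b(x-x_l)} .
\]
For $b=0$ the sum is absent. Multiply by $\cos(bt)$ and use
\[
\int_0^b\cos(\mu t)\cos(\mu t_l)\,d\mu=\frac{(-1)^{l+1}t_l\cos(bt)}{t^2-t_l^2}.
\]
With $u_2(\mu)=(2/b)\sum_lA(t_l)\cos(\mu t_l)$, which is $O(1)$ by \eqref{der}, we obtain
\[
A(t)=\int_0^\infty\cos(bt)e^{-vt^2/2}u_1(v)\,dv+\int_0^b\cos(\mu t)u_2(\mu)\,d\mu .
\]
The first term mixes the distributions $N(\pm b,v)$, and the second mixes point masses at $\pm\mu$. The moment bound holds because $j>r/2+1$. The total mass is $A(0)=0$.
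\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems 1 and 2]
Fix small $\xi,\eta>0$, with $\eta\le1/2$, and put $\delta=m^{-1/2-\xi}$. Fix an integer $k\ge r+8$ with $(k-3)\xi\ge2(r+3)$. With $C_1$ from Lemma 3, define
\[
V(z)=C_1(z+i\eta)(1-iz)^{-k},\qquad C=-iV' .
\]
Since $1-i\eps$ is not real, we can ensure $|\Im V(\eps)|\ge c|V(\eps)|$ by dividing $V$ once more by $1-iz$ if necessary.

The function $C$ is faint. By Cauchy's estimates, it is at most $e^{o(\Lambda)}(1+|z|)^{-k}$ on the closure of $D_b-i\eta/2$. Lemma 4 supplies a signed mixture $\nu$ with Fourier transform $A(|t|)$, total mass zero, and $\int(1+\tau^r)\,d|H|\le e^{o(\Lambda)}$. Its density is $\pi^{-1}\Re C$, so
\begin{equation}\label{sep}
|\nu(-\eps,\eps)|=\frac2\pi|\Im V(\eps)|\ge\exp[-\Lambda\{M(\eps+i\eta)+o(1)\}].
\end{equation}

Let $G_*$ be a $t$ distribution with $r+1$ degrees of freedom, scaled so that its mixing measure has $r$th moment at most $B/2$. The positive and negative parts $H^\pm$ of $H$ have equal mass $\|H^+\|$. Choose $\lambda=e^{-o(\Lambda)}\le1$ with $\lambda\int(1+\tau^r)\,d|H|\le\min(1,B)/2$. Then
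\[
G^\pm=(1-\lambda\|H^+\|)G_*+\lambda\int N(\mu,\tau^2)\,dH^\pm
\]
both lie in $\G_r$, and $G^+-G^-=\lambda\nu$.

Let $f^\pm$ be the marginal densities at the smallest noise level, namely $\sigma_i=\sigma$ or $a_i=a$. Let $\psi$ be the characteristic function of that noise. We have $f^\pm(y)\ge c(1+|y|)^{-r-2}$ and
\[
f^+(y)-f^-(y)=\frac\lambda\pi\int_0^\infty A(t)\psi(t)\cos(ty)\,dt .
\]
For $t\le L^2$ use faintness, together with \eqref{tcf} in Model 2. For $t>L^2$ use \eqref{der}. This gives $\sup|f^+-f^-|\le\delta^{1-o(1)}$.

The noise is a scale mixture of normals, so $|\psi^{(l)}(t)|\lesssim t^{-l}$ for each $l$. By \eqref{der} we may integrate by parts $k-2$ times without boundary terms. Hence $|f^+(y)-f^-(y)|\le e^{o(\Lambda)}|y|^{2-k}$. Splitting the integral at $|y|=T=m^{\xi/(r+3)}$ yields
\[
\int\left(\sqrt{f^+}-\sqrt{f^-}\right)^2\le\delta^{2-o(1)}T^{r+3}+e^{o(\Lambda)}T^{3-k}=o(1/m).
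\]

The noise of any gene is distributed as the smallest noise plus an independent variable. This is clear in Model 1. In Model 2 it holds given $S_i$, because a $t$ variable $X$ is self-decomposable: for $0<s<1$, it has the law of $sX$ plus an independent variable (Halgreen, 1979). Adding noise cannot increase Hellinger distance, and the law of $S_i$ does not involve $G$. The laws of the full data under $G^+$ and $G^-$ therefore have total variation distance $o(1)$.

By Le Cam's two-point argument, every estimator of $G(-\eps,\eps)$ has mean absolute error at least $c\lambda|\nu(-\eps,\eps)|$ under one of these priors. On the other hand, $\bar p$ has mean $G(-\eps,\eps)$ and variance at most $1/m$. Every estimator of $\bar p$, including $m^{-1}\sum_i\tilde p_i$, thus has worst-case error at least $c\lambda|\nu(-\eps,\eps)|-m^{-1/2}$. By \eqref{sep},
\[
R_m^*\ge\exp[-\Lambda\{M(\eps+i\eta)+o(1)\}]-m^{-1/2}.
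\]
The last term is negligible in Model 1. It is negligible in Model 2 for small $\xi$ and $\eta$, since $M_2(\eps)<1$. Letting $m\to\infty$ and then $\xi,\eta\to0$ completes the proofs.
\end{proof}

\end{document}
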